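# Adaptive cubic overestimation with doubly logarithmic asymptotic complexity on subanalytic objectives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Adaptive Cubic Overestimation (ACO) algorithm of Cartis, Gould and Toint finds an $\epsilon$-approximate critical point in $O(\epsilon^{-3/2})$ evaluations. We propose a variant which keeps this bound when the Hessian is globally Lipschitz continuous, and which is asymptotically much faster on a large class of problems. Let the objective be bounded below with a locally Lipschitz Hessian. Suppose that it is either semi-algebraic, or real analytic with a bounded initial level set. Then $O(\log\log(1/\epsilon))$ evaluations of the function, gradient and Hessian produce a point with gradient norm at most $\epsilon$ and Hessian eigenvalues at least $-\epsilon$. No convexity, nonsingularity, isolatedness or error bound is assumed. The constant depends on the objective and the starting point, and arithmetic is exact. We also show that, for deterministic methods, this order cannot be improved on analytic objectives and cannot be attained on all $C^\infty$ ones.

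## 1 Introduction

Cubic regularization minimizes a smooth function $f:\mathbb R^n\to\mathbb R$, with gradient $g$ and Hessian $H$, by adding a cubic term to Newton's quadratic model. Nesterov and Polyak [18] established its global complexity, and Cartis, Gould and Toint [5] extended the analysis to their adaptive ACO algorithm. When $f$ is bounded below and $H$ is Lipschitz continuous, ACO needs $O(\epsilon^{-3/2})$ evaluations to achieve $\|g\|\le\epsilon$, and $O(\epsilon^{-3})$ to control negative curvature as well [5, Corollaries 6.5 and 6.7]. If the iterates tend to a point where $H$ is positive definite, convergence is quadratic [5, Corollary 4.10], and the count falls to $O(\log\log(1/\epsilon))$. We ask whether this much smaller count can be achieved when the solutions are degenerate.

As a bound uniform over functions and dimensions, $O(\epsilon^{-3/2})$ is optimal [4]. Subsequent work has exploited higher smoothness [2, 15], reduced the use of Hessians [6] and sharpened the dependence on problem constants [11], but the bounds remain powers of $1/\epsilon$.

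More is known for a fixed objective. The order $O$ may then be replaced by $o$ [13]. Quadratic convergence persists under a local error bound [21], which forces $H$ to be nonsingular transversally to the solution set [19]. For general analytic or semi-algebraic objectives, the closest result is that of Zhou, Wang and Liang [22]. If the Łojasiewicz inequality $\|g\|\ge\kappa|f-f_*|^\theta$ holds near the limit, their rate for cubic regularization is superlinear for $\theta<2/3$, linear for $\theta=2/3$, and only sublinear otherwise. Davis, Drusvyatskiy and Jiang [8] obtain a nearly linear local rate with a different method, under fourth-order growth and a constant-rank condition.

The sublinear rate is not an artefact of the analysis. Take $f(x)=x^{2d}$ with $d\ge2$, exact model minimizers, and weights $\sigma_k\ge\sigma_{\min}>0$ as in the complexity analysis of [5]. Each step is shorter than Newton's and no longer than $(|g|/\sigma_{\min})^{1/2}$. Hence $|x_k|^{3/2-d}$ grows at most linearly in $k$, and at least a multiple of $\epsilon^{-(2d-3)/(4d-2)}$ iterations is needed.

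We show that an extrapolation process, run alongside ACO, removes this slowdown whatever the degeneracy. Suppose that $f$ is bounded below and $H$ is locally Lipschitz. Suppose also that $f$ is either globally subanalytic (for instance semi-algebraic), or subanalytic (for instance real analytic) with a bounded initial level set. Then our algorithm reaches second-order criticality within $\epsilon$ in $O(\log\log(1/\epsilon))$ evaluations (Corollary 3.5). Its estimates of the solution either converge R-superlinearly or, when the level set is unbounded, may tend to infinity (Theorem 3.4). Every polynomial that is bounded below is covered, even if its infimum is not attained. We are not aware of an earlier method with even a linear rate on this whole class. As in local convergence theorems, the constants depend on $f$ and $x_0$, and we give no a priori bound on them.

The process follows a branch of local minimizers of $f(x)+\frac12\lambda\|x-c\|^2$ as $\lambda\downarrow0$, and several of its ingredients are borrowed. The use of a generic centre $c$ comes from the homotopies of Chow, Mallet-Paret and Yorke [7]. Extrapolation along a trajectory of minimizers goes back to Fiacco and McCormick [12]. Interpolation in $\lambda^{1/q}$, with trial values of $q$, is the power-series endgame of Morgan, Sommese and Wampler [17], and related changes of parameter appear in interior-point theory [1, 20]. Deflation [14, 16] is another route to fast local convergence at singular roots, using higher derivatives and rank decisions. What we add is a scheme that squares $\lambda$ at a fixed cost in second-order evaluations, an acceptance test that needs no problem constants, and a proof that it succeeds from any starting point.

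Section 2 describes the algorithm and checks that the worst-case bounds are retained. Section 3 contains the main result, §4 gives two lower bounds, and §5 concludes.

## 2 Cubic overestimation with extrapolation

### 2.1 The method

Throughout, $\|\cdot\|$ is the Euclidean norm, and we assume

**AF.1** $f\in C^2(\mathbb R^n)$, $f\ge f_{\rm low}$, and $H$ is locally Lipschitz continuous.

One *evaluation* returns $f$, $g$ and $H$ at one point. Criticality for a function $\phi$ is measured by
$$\chi(\phi,x)=\max\{\|\nabla\phi(x)\|,\ -\lambda_{\min}(\nabla^2\phi(x))\},$$
which vanishes exactly at second-order critical points. Fix $\eta\in(0,1)$, $\sigma_0\ge\sigma_{\min}>0$ and $\kappa_\theta\ge0$. We use the following form of the ACO iteration.

> **Algorithm 2.1: One ACO iteration for $\phi$, from $(x,\sigma)$.**
>
> 1. With $m(s)=\phi(x)+s^T\nabla\phi(x)+\frac12s^T\nabla^2\phi(x)s+\frac13\sigma\|s\|^3$, compute $s$ such that
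> $$\phi(x)-m(s)\ge\tfrac16\sigma\|s\|^3,\quad \|\nabla m(s)\|\le\kappa_\theta\|s\|^2,\quad \nabla^2\phi(x)\succeq-(\sigma+\kappa_\theta)\|s\|I.\tag{2.1}$$
> 2. If $\phi(x)-\phi(x+s)\ge\eta[\phi(x)-m(s)]$, the iteration is *successful*: return $x+s$ and a weight in $[\max(\sigma_{\min},\sigma/2),\sigma]$. Otherwise return $x$ and $2\sigma$.

A global minimizer of $m$ satisfies (2.1) [5, Theorem 3.1 and Lemma 3.3].

Given a centre $c$ and an integer $q\ge1$, write
$$f_\lambda(y)=f(y)+\tfrac12\lambda\|y-c\|^2,\qquad \phi_t=f_{t^q},\qquad \pi(y)=\frac{y}{\sqrt{1+\|y\|^2}}.$$
The map $\pi$ is 1-Lipschitz from $\mathbb R^n$ onto the open unit ball, and its inverse is locally Lipschitz. The exponent $q$ serves to make the path of minimizers smooth. For $f(y)=y^4$, say, this path behaves like $(c\lambda/4)^{1/3}$, and $q=3$ is appropriate.

Since suitable $c$ and $q$ are unknown, the process makes successive *attempts*. Let $\mathcal B$ be the closed unit ball about $x_0$, and let $\mathcal C\subset\mathcal B$ be finite or countable. Fix a sequence $(c_j,q_j)_{j\ge1}$ in which every element of $\mathcal C\times\{1,2,\dots\}$ occurs infinitely often. We require

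**AA.1** Either $\mathcal C$ is dense in $\mathcal B$, or it consists of one point drawn uniformly from $\mathcal B$.

The first choice gives a deterministic algorithm. With the second, the results of §3 hold with probability one.

Below, $\hat x$ is the point most recently produced by Step 1 of Algorithm 2.3.

> **Algorithm 2.2: The extrapolation process.**
>
> For $j=1,2,\dots$, run the following attempt, with $(c,q)=(c_j,q_j)$ and $\ell=\lceil\log_2(j^2+j)\rceil$, until it is abandoned.
>
> 1. Set $y=\hat x$ and $t=4^{-j}/(1+\|y-c\|^2)$, and evaluate at $y$. Starting from $(y,\sigma_0)$, apply Algorithm 2.1 repeatedly to $\phi_t$ until the current point, again called $y$, satisfies $\chi(\phi_t,y)\le t^j$.
> 2. For $i=0,\dots,j$, set $t_i=t+it^j$, and compute $y_i$ by $\ell$ pure Newton steps for $\phi_{t_i}$ from $y$. Abandon the attempt if one of the Hessians used is not positive definite.
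> 3. Let $p$ be the vector polynomial of degree at most $j$ with $p(t_i)=t_i^q(y_i-c)$ for all $i$. Set $y^+=c+t^{-2q}p(t^2)$, and evaluate at $y^+$.
> 4. Abandon the attempt unless
> $$\max\big\{\chi(f,y^+),\ f(y)-f(y^+),\ f(y)-f(\hat x),\ \|\pi(y^+)-\pi(y)\|\big\}\le\sqrt t.\tag{2.2}$$
> If (2.2) holds, release $y^+$ as a *candidate*, replace $(y,t)$ by $(y^+,t^2)$, and return to Step 2.

We call Steps 2–4 a *cycle*. Charging one evaluation to each Newton step, a complete cycle costs
$$E_j=(j+1)\lceil\log_2(j^2+j)\rceil+1$$
evaluations, regardless of $t$.

> **Algorithm 2.3: ACO with extrapolation (ACOX).**
>
> Given $x_0$, for $k=0,1,\dots$,
>
> 1. Apply Algorithm 2.1 to $f$ from $(x_k,\sigma_k)$, obtaining $(\hat x_k,\sigma_{k+1})$.
> 2. Start or resume Algorithm 2.2, allow it one evaluation, and suspend it when it requests another.
> 3. If a candidate $y^+$ has just been released and $f(y^+)<f(\hat x_k)$, set $x_{k+1}=y^+$. Otherwise set $x_{k+1}=\hat x_k$.

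Each iteration uses two evaluations. Since $f(x_{k+1})\le f(\hat x_k)\le f(x_k)$, both $f(x_k)$ and $f(\hat x_k)$ decrease to a common limit $f_\infty\ge f_{\rm low}$.

### 2.2 Worst-case evaluation complexity

The next lemma is the argument of [5, §6.2], allowing for additional descent between iterations.

**Lemma 2.1.** Let $\phi$ satisfy AF.1 with lower bound $\phi_{\rm low}$. Suppose that Algorithm 2.1 maps $(x_k,\sigma_k)$ to $(\hat x_k,\sigma_{k+1})$, and that $\phi(x_{k+1})\le\phi(\hat x_k)$ for all $k$. Let $L$ be a Lipschitz constant for $\nabla^2\phi$ on all the trial segments $[x_k,x_k+s_k]$. Such an $L$ exists whenever $\{x_k\}$ is bounded. Set $\sigma_{\max}=\max(\sigma_0,L)$ and $\kappa_s=L+\sigma_{\max}+\kappa_\theta$. Then, for any $\epsilon_1,\epsilon_2>0$, a point $\hat x_k$ with $\|\nabla\phi(\hat x_k)\|\le\epsilon_1$ and $\nabla^2\phi(\hat x_k)\succeq-\epsilon_2I$ is produced within
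$$K=1+\log_2\frac{\sigma_{\max}}{\sigma_0}+\frac{12(\phi(x_0)-\phi_{\rm low})}{\eta\sigma_{\min}}\max\left\{\Big(\frac{\kappa_s}{\epsilon_1}\Big)^{3/2},\Big(\frac{\kappa_s}{\epsilon_2}\Big)^3\right\}\tag{2.3}$$
iterations.

**Proof.** The first condition in (2.1) gives
$$\tfrac13\sigma_{\min}\|s_k\|^2\le\|\nabla\phi(x_k)\|+\tfrac12\|\nabla^2\phi(x_k)\|\,\|s_k\|.$$
Thus bounded iterates have bounded trial steps, and $L$ then exists by local Lipschitz continuity.

By Taylor's theorem, $\phi(x_k+s_k)\le m(s_k)$ if $\sigma_k\ge L/2$. Such iterations are successful, so $\sigma_k\le\sigma_{\max}$ for all $k$. On a successful iteration, (2.1) and Taylor's theorem yield
$$\phi(x_k)-\phi(\hat x_k)\ge\tfrac16\eta\sigma_{\min}\|s_k\|^3,\quad\|\nabla\phi(\hat x_k)\|\le\kappa_s\|s_k\|^2,\quad\nabla^2\phi(\hat x_k)\succeq-\kappa_s\|s_k\|I.$$
Suppose that the first $k$ iterations produce no point of the required kind, and that $S$ of them are successful. Each successful step is then longer than $\min\{(\epsilon_1/\kappa_s)^{1/2},\epsilon_2/\kappa_s\}$. Summing the decreases shows that $2S$ is at most the last term of (2.3). Finally, $\sigma_{\max}\ge\sigma_k\ge2^{k-2S}\sigma_0$, whence $k\le K-1$. □

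Consider the assumption

**AF.2** $H$ is globally Lipschitz continuous, with constant $L$.

Applying the lemma with $\phi=f$ shows that the orders of complexity in [5] are retained.

**Corollary 2.2.** Let AF.1 and AF.2 hold. Then ACOX finds a point with $\|g\|\le\epsilon_1$ and $H\succeq-\epsilon_2I$ in at most $2K+1=O(\max\{\epsilon_1^{-3/2},\epsilon_2^{-3}\})$ evaluations.

The lemma also shows that, under AF.1 alone, Step 1 of every attempt terminates. Indeed $\phi_t$ has bounded level sets, and Algorithm 2.1 never increases it.

## 3 Asymptotic complexity for subanalytic objectives

We call a set *definable* if it is globally subanalytic, and a map definable if its graph is. Semi-algebraic functions are definable, and so is the restriction of a real analytic function on $\mathbb R^n$ to a closed ball. We use the following standard properties [9, 10].

* **(P1)** Definable sets are closed under finite unions, complements, products and projections. Consequently, derivatives, eigenvalues, and suprema or infima of definable data are definable.
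* **(P2)** A definable subset of $\mathbb R$ is a finite union of points and intervals. Definable sets are Borel, and those of measure zero are nowhere dense.
* **(P3)** If $Z\subset(0,1)\times\mathbb R^n$ is definable and its fibres $Z_\lambda$ are finite for small $\lambda$, then, over some interval $(0,\delta)$, it is the union of the graphs of finitely many definable maps.
* **(P4)** If $\psi:(0,\delta)\to\mathbb R$ is definable, there is an integer $q\ge1$ such that $\psi(t^q)$ is, for small $t>0$, a convergent Laurent series with finitely many negative powers. In particular, $\psi(t^q)$ extends analytically to $t=0$ if $\psi$ is bounded. If $\psi$ is positive, then $t^a<\psi(t)<t^{-a}$ for some integer $a\ge1$ and all small $t$.

Our structural assumption is

**AF.3** Either (a) $f$ is definable, or (b) the restriction of $f$ to every closed ball is definable and $\mathcal L=\{x:f(x)\le f(x_0)\}$ is bounded.

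We do not assume AF.2 in this section.

### 3.1 The regularization path

In case (a), put $X=\mathbb R^n$. In case (b), choose $R$ with $\|x-x_0\|\le R$ on $\mathcal L$, and let $X$ be the closed ball of radius $R+2$ about $x_0$. In both cases $f$, $g$ and $H$ are definable on the set of points within distance one of $X$. For $c\in\mathcal B$ and $\lambda>0$,
$$x\in\mathcal L\ \text{ and }\ f_\lambda(y)\le f_\lambda(x)\quad\Longrightarrow\quad y\in X,\tag{3.1}$$
since either $f(y)\le f(x)$ or $\|y-c\|\le\|x-c\|$. The set
$$\Omega_\lambda=\{y\in X:f_\lambda(y)\le f(x_0)+1\}$$
is compact, because $f$ is bounded below.

We first show that, for most centres, the minimizers of $f_\lambda$ form finitely many branches whose conditioning deteriorates no faster than a power of $\lambda$.

**Lemma 3.1.** Let AF.1 and AF.3 hold. There is a nowhere dense set $\mathcal N\subset\mathcal B$ of measure zero with the following property. For each $c\in\mathcal B\setminus\mathcal N$, there exist positive integers $q,a,a'$, constants $M\ge1$ and $t_*\in(0,1)$, and a finite nonempty set $\Xi$ of maps $\xi:(0,t_*]\to X$, such that for all $\xi\in\Xi$ and $t\in(0,t_*]$:

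1. $\nabla\phi_t(\xi(t))=0$ and $\nabla^2\phi_t(\xi(t))\succeq t^aI$.
2. On the unit ball about $\xi(t)$, the norms of $g$ and $H$ and the Lipschitz constant of $H$ are at most $t^{-a}$.
3. The maps $\zeta(t)=t^q(\xi(t)-c)$, $f(\xi(t))$ and $\pi(\xi(t))$ extend analytically to $[0,t_*]$, with $\zeta(0)=0$. Their derivatives of order $i\ge1$ are bounded there by $i!\,M^i$.
4. Every $y\in\Omega_{t^q}$ with $\chi(\phi_t,y)\le t^{a'}$ lies within $t^{2a+2}$ of $\tilde\xi(t)$ for some $\tilde\xi\in\Xi$.

**Proof.** Let $D$ be the definable set of pairs $(\lambda,c)\in(0,1)\times\mathcal B$ for which some $y\in X$ satisfies
$$y+g(y)/\lambda=c\quad\text{and}\quad\det(H(y)+\lambda I)=0.$$
For fixed $\lambda$, each such $c$ is a critical value of the $C^1$ map $y\mapsto y+g(y)/\lambda$. By the theorems of Sard and Fubini, $D$ has measure zero. Let $\mathcal N$ be the set of $c$ for which $\{\lambda:(\lambda,c)\in D\}$ contains an interval of positive length. It is definable, has measure zero by Fubini's theorem, and is therefore nowhere dense by (P2).

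Fix $c\notin\mathcal N$. By (P2), only finitely many $\lambda$ have $(\lambda,c)\in D$. Thus, for small $\lambda$, all critical points of $f_\lambda$ in $X$ are nondegenerate, and hence isolated. It follows that the compact set
$$Z_\lambda=\{y\in\Omega_\lambda:\chi(f_\lambda,y)=0\}$$
is finite, and that $\nabla^2f_\lambda$ is positive definite on it. It is nonempty, since (3.1) with $x=x_0$ shows that it contains a global minimizer of $f_\lambda$. By (P3), for small $\lambda$ it consists of the values of finitely many definable maps $\bar\xi(\lambda)$.

As $\bar\xi(\lambda)\in\Omega_\lambda$, the value $f(\bar\xi(\lambda))$ is bounded, and
$$\lambda\|\bar\xi(\lambda)-c\|\le\sqrt{2\lambda\,(f(x_0)+1-f_{\rm low})}\to0.$$
Apply (P4) to the components of $\lambda(\bar\xi-c)$, $f(\bar\xi)$ and $\pi(\bar\xi)$ for all the branches. Let $q$ be a common multiple of the resulting integers, and put $\xi(t)=\bar\xi(t^q)$. For small $t_*$, Cauchy's estimates give statement 3.

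The least eigenvalue in statement 1 is a positive definable function of $t$. So is one plus each of the three quantities in statement 2, which are finite by AF.1. Hence (P4) gives both statements with a common $a$, after reducing $t_*$.

Finally, let $\psi(t)$ be the smaller of one and
$$\inf\{\chi(\phi_t,y):\ y\in\Omega_{t^q},\ \|y-\xi(t)\|\ge t^{2a+2}\text{ for all }\xi\in\Xi\}.$$
The infimum is over a compact, possibly empty, set that does not meet $Z_{t^q}$. Thus $\psi$ is positive and definable. By (P4), $\psi(t)>t^{a'}$ for some $a'$ and all small $t$. A last reduction of $t_*$ gives statement 4. □

### 3.2 Following a branch

Fix $c\notin\mathcal N$ and the data of Lemma 3.1, and put $b=2a+2$. For $\xi\in\Xi$, let $f_\xi$ and $\pi_\xi$ be the limits of $f(\xi(t))$ and $\pi(\xi(t))$ as $t\downarrow0$.

Statement 1 of the lemma gives $g(\xi(\tau))=-\zeta(\tau)$ and $H(\xi(\tau))\succeq-\tau^qI$, while statement 3 gives $\|\zeta(\tau)\|\le M\tau$. Combining these with statements 2 and 3 and with $b-a\ge1$, we find, for $\tau\in(0,t_*]$, that
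$$\|w-\xi(\tau)\|\le\tau^b\ \Longrightarrow\ \max\{\chi(f,w),\,|f(w)-f_\xi|,\,\|\pi(w)-\pi_\xi\|\}\le(M+1)\tau.\tag{3.2}$$

The next lemma shows that a cycle preserves the hypothesis of (3.2) while squaring the parameter.

**Lemma 3.2.** Let AF.1 and AF.3 hold. Suppose that $(c_j,q_j)=(c,q)$, with
$$j\ge\max\{a',4(b+q)\}\quad\text{and}\quad4^{-j}\le\min\{t_*/2,\ [4(q+1)M]^{-2}\}.\tag{3.3}$$
If a cycle of attempt $j$ starts with $\|y-\xi(t)\|\le t^b$ for some $\xi\in\Xi$, then it reaches Step 4, and
$$\|y^+-\xi(t^2)\|\le(t^2)^b.\tag{3.4}$$
If moreover $f_\xi\le f_\infty$, then (2.2) holds.

**Proof.** Since $t\le4^{-j}$, we have $jt\le1$, $(q+1)Mt\le1$ and $t\le t_i\le2t\le t_*$. Differentiating $\xi(\tau)=c+\tau^{-q}\zeta(\tau)$ gives $\|\xi'(\tau)\|\le(q+1)M\tau^{-q}$. Hence
$$\|y-\xi(t_i)\|\le t^b+(q+1)Mj\,t^{j-q}\le t^b+t^{j-q-2}\le2t^b.\tag{3.5}$$

Consider a Newton step for $\phi_{t_i}$ from a point at distance $e\le\frac12t^{2a}$ from $\xi(t_i)$. By statements 1 and 2 of Lemma 3.1, the Hessian at this point is at least $\frac12t^aI$. The distance after the step is therefore at most
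$$2t^{-a}\cdot\tfrac12t^{-a}e^2=t^{-2a}e^2.$$
In other words, each step replaces $u=t^{-2a}e$ by at most $u^2$. Initially $u\le2t^2\le t\le\frac12$ by (3.5). Thus all the Hessians in Step 2 are positive definite, and
$$\|y_i-\xi(t_i)\|\le t^{2^\ell}\le t^{j^2+j}.\tag{3.6}$$

Let $\bar p$ be the polynomial of degree at most $j$ interpolating $\zeta$ at $t_0,\dots,t_j$. Apply the interpolation remainder formula to $v^T\zeta$ for unit vectors $v$. Since $|t^2-t_i|\le2t$, statement 3 gives
$$\|\bar p(t^2)-\zeta(t^2)\|\le(2Mt)^{j+1}\le\tfrac12t^{j/2},\tag{3.7}$$
where we used $2Mt\le\frac14\sqrt t$. The Lagrange basis polynomials $\Lambda_i$ for these equally spaced nodes satisfy
$$\sum_{i=0}^j|\Lambda_i(t^2)|\le\sum_{i=0}^j\frac{(2t)^j}{i!\,(j-i)!\,t^{j^2}}=\frac{(4t)^j}{j!\,t^{j^2}}\le t^{-j^2}.$$
By (3.6) and $t_i\le1$, the data defining $p$ and $\bar p$ differ by at most $t^{j^2+j}$. Therefore $\|p(t^2)-\bar p(t^2)\|\le t^j\le\frac12t^{j/2}$. Together with (3.7) and (3.3), this yields
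$$\|y^+-\xi(t^2)\|=t^{-2q}\|p(t^2)-\zeta(t^2)\|\le t^{j/2-2q}\le t^{2b},$$
which is (3.4).

Now apply (3.2) to $(w,\tau)=(y,t)$ and to $(w,\tau)=(y^+,t^2)$. The first, second and fourth terms of (2.2) are at most $2(M+1)t$. If $f_\xi\le f_\infty$, then $f(\hat x)\ge f_\infty\ge f_\xi$, so the third is at most $(M+1)t$. Since $2(M+1)t\le4Mt\le\sqrt t$, the test holds. □

**Lemma 3.3.** Let AF.1, AF.3 and AA.1 hold. Then some attempt performs infinitely many cycles.

**Proof.** By AA.1, the set $\mathcal C$ contains a point $c\notin\mathcal N$ (almost surely, for the random choice). Take the corresponding data from Lemma 3.1. Since $\Xi$ is finite, there is a $\delta>0$ such that no $f_\xi$ lies in $(f_\infty,f_\infty+\delta)$.

Step 1 of each attempt terminates, so it suffices to show that some attempt is never abandoned. Suppose otherwise. Each attempt uses at least one evaluation, so the starting points $x^{(j)}$ of the attempts satisfy $f(x^{(j)})\to f_\infty$. We may therefore choose $j$ with $(c_j,q_j)=(c,q)$ such that (3.3) holds and
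$$f(x^{(j)})+(M+2)4^{-j}<f_\infty+\delta.\tag{3.8}$$

Let $y$ be the point obtained in Step 1 of this attempt. By descent and the initial choice of $t$,
$$f(y)\le\phi_t(y)\le\phi_t(x^{(j)})\le f(x^{(j)})+4^{-j}.\tag{3.9}$$
Relations (3.1) and (3.9) give $y\in\Omega_{t^q}$. Also $\chi(\phi_t,y)\le t^j\le t^{a'}$. Hence statement 4 of Lemma 3.1 provides $\xi\in\Xi$ with $\|y-\xi(t)\|\le t^b$.

From (3.2), (3.9) and (3.8),
$$f_\xi\le f(y)+(M+1)t<f_\infty+\delta,$$
and so $f_\xi\le f_\infty$. By induction, Lemma 3.2 now applies to every cycle of attempt $j$. This attempt is never abandoned, a contradiction. □

### 3.3 The rate of convergence and the complexity bound

The attempt that survives need not be the one constructed above. The test (2.2) is designed so that any survivor converges rapidly. Let $z_k$ denote the last candidate released before iteration $k$.

**Theorem 3.4.** Let AF.1, AF.3 and AA.1 hold. Then there is an $\omega>1$ such that, for all sufficiently large $k$,
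$$\chi(f,z_k)\le e^{-\omega^k}\quad\text{and}\quad f_\infty\le f(x_k)\le f(z_k)\le f_\infty+e^{-\omega^k}.\tag{3.10}$$
Furthermore, either $\|z_k\|\to\infty$, or there is a second-order critical point $x_*$ with $f(x_*)=f_\infty$ and
$$\|z_k-x_*\|\le e^{-\omega^k}\quad\text{for all sufficiently large }k.\tag{3.11}$$
The second alternative holds if $\mathcal L$ is bounded and $x_0$ is not itself second-order critical.

**Proof.** Let $j$ be the attempt given by Lemma 3.3. Let $(w_i,\tau_i)$, $i\ge0$, be the values of $(y,t)$ at the start of its successive cycles, and put $\rho_i=\sqrt{\tau_i}$. Then $\rho_0\le\frac12$ and $\rho_{i+1}=\rho_i^2$, so that
$$\rho_i\le2^{-2^i}\quad\text{and}\quad\sum_{l\ge i}\rho_l\le2\rho_i.\tag{3.12}$$
For $i\ge1$, the candidate $w_i$ is released at iteration $k_i=k_1+(i-1)E_j$. Let
$$v_i=f(x_{k_i+1})=\min\{f(\hat x_{k_i}),f(w_i)\}.$$
The second and third terms of (2.2) give $v_i\le f(w_i)\le v_{i+1}+\rho_i$. Since $v_i$ decreases to $f_\infty$, iterating this inequality yields
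$$f_\infty\le v_i\le f(w_i)\le f_\infty+2\rho_i.\tag{3.13}$$
The first term of (2.2) gives $\chi(f,w_i)\le\rho_{i-1}$.

For $k_i<k\le k_{i+1}$, we have $z_k=w_i$, $f(x_k)\le v_i$ and $i\ge(k-k_1)/E_j$. Hence (3.12) and (3.13) imply (3.10) for any fixed $\omega\in(1,2^{1/E_j})$.

By the fourth term of (2.2), the points $\pi(w_i)$ converge to some $\pi_\infty$, with $\|\pi(w_i)-\pi_\infty\|\le2\rho_i$. If $\|\pi_\infty\|=1$, then $\|z_k\|\to\infty$. Otherwise, put $x_*=\pi^{-1}(\pi_\infty)$. As $\pi^{-1}$ is Lipschitz near $\pi_\infty$, we have $\|w_i-x_*\|=O(\rho_i)$, which gives (3.11). Continuity and (3.10) then give $\chi(f,x_*)=0$ and $f(x_*)=f_\infty$.

Finally, suppose that $\chi(f,x_0)>0$. While $x_k=x_0$, conditions (2.1) exclude $s_k=0$, and the weight doubles until an iteration succeeds. Thus either an ACO step or a candidate strictly reduces $f$, and $f_\infty<f(x_0)$. By (3.10), $z_k\in\mathcal L$ for large $k$. This rules out $\|z_k\|\to\infty$ when $\mathcal L$ is bounded. □

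**Corollary 3.5.** Let AF.1, AF.3 and AA.1 hold. Then there is a constant $\kappa$, independent of $\epsilon$, such that for every $\epsilon\in(0,e^{-e}]$ the ACOX algorithm finds a point $z$ with
$$\|g(z)\|\le\epsilon\quad\text{and}\quad H(z)\succeq-\epsilon I$$
in at most $\kappa\log\log(1/\epsilon)$ evaluations. If AF.2 also holds, the bound of Corollary 2.2 is valid for the same run.

**Proof.** Let (3.10) hold for $k\ge k_*$. Then $\chi(f,z_k)\le\epsilon$ once $k\ge\max\{k_*,\log\log(1/\epsilon)/\log\omega\}$. Each iteration uses two evaluations, and $\log\log(1/\epsilon)\ge1$. □

We remark that Corollary 3.5 uses nothing about Step 1 of Algorithm 2.3 except its cost and the inequality $f(\hat x_k)\le f(x_k)$. That step may therefore be replaced by the ACO iteration of [5] with approximate Hessians and subspace minimization. The extrapolation process itself uses exact Hessians.

## 4 Limits to further improvement

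In this section $n=1$. A *deterministic method* is any rule that chooses evaluation points $x_0,x_1,\dots$ from the values of $f,f',f''$ at the preceding points. We count the point it returns among those evaluated.

The first result shows that the order in Corollary 3.5 is optimal. It is of a classical type for root finding [3], and we include a proof for the present oracle.

**Theorem 4.1.** For every deterministic method, there is a strongly convex real analytic $f$, satisfying AF.1–AF.3, such that $|f'(x_k)|\ge2^{-7\cdot5^k}$ for all $k$.

**Proof.** Let $F_{-1}(x)=x^2/2$ and $\delta_k=2^{-k-4}$. Let $x_k$ be the point chosen when the earlier answers come from $F_{k-1}$, and define
$$F_k(x)=F_{k-1}(x)\pm\delta_k\tanh(x-x_k)\prod_{i<k}\tanh^3(x-x_i).$$
This leaves the earlier answers unchanged. Choose the sign so that
$$|F_k'(x_k)|\ge\delta_k\prod_{i<k}|\tanh(x_k-x_i)|^3.\tag{4.1}$$
On the strip $|\operatorname{Im}x|\le\pi/4$ we have $|\tanh x|\le1$, and $\sum\delta_k=1/8$. Hence $f=\lim F_k$ is real analytic, and Cauchy's estimates show that $\frac12\le f''\le\frac32$ and that $f'''$ is bounded. The method applied to $f$ generates the points $x_k$, and $f'(x_k)=F_k'(x_k)$.

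Let $\gamma_{-1}=1$ and $\gamma_k=\min\{\gamma_{k-1},|f'(x_k)|\}$. If $|f'(x_k)|<\gamma_{k-1}/2$, then $f''\le2$ gives $|x_k-x_i|\ge\gamma_i/4$, and so $|\tanh(x_k-x_i)|\ge\gamma_i/8$, for all $i<k$. By (4.1),
$$\gamma_k\ge\delta_k\prod_{i<k}(\gamma_i/8)^3.$$
This inequality also holds when $|f'(x_k)|\ge\gamma_{k-1}/2$. Thus $u_k=\log_2(8/\gamma_k)$ satisfies $u_k\le k+7+3\sum_{i<k}u_i$, and induction gives $u_k\le7\cdot5^k$. □

The second result shows that smoothness cannot replace the definability in AF.3.

**Theorem 4.2.** For every deterministic method, there are a coercive $f\in C^\infty(\mathbb R)$, satisfying AF.1 and AF.2, and a $\gamma>0$, such that $|f'(x_k)|\ge\gamma\,16^{-(k+1)^2}$ for all $k$. The method thus needs at least a multiple of $\sqrt{\log(1/\epsilon)}$ evaluations as $\epsilon\to0$.

**Proof.** Fix smooth functions $\Psi_0,\Psi_1$ that equal $u^2$ for $|u|\ge1$, are nonincreasing for $u\le\frac12$, and are nondecreasing for $u\ge\frac12$. We require that $\Psi_0=0$ and $\Psi_1=(u-\frac12)^2$ on $[\frac14,\frac34]$, and that $|\Psi_1'|\ge\gamma$ outside this interval, for some $\gamma\in(0,1]$.

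Put $h_k=4^{-k}$, $A_k=16^{-k^2}$ and $\beta_k=16^{-2k}$. We construct functions $F_k$ and nested intervals $I_k=[\mu_k-h_k,\mu_k+h_k]$ such that $I_k$ contains none of $x_0,\dots,x_{k-1}$ and
$$F_k(x)=A_k(x-\mu_k)^2/h_k^2\quad\text{on }I_k.\tag{4.2}$$
Start from $F_0(x)=x^2$ and $\mu_0=0$. Let $x_k$ be the point chosen when the earlier answers come from $F_k$. Select $\varsigma=\pm1$ with $\varsigma(x_k-\mu_k)\le0$. With $u=\varsigma(x-\mu_k)/h_k$, set
$$F_{k+1}(x)=F_k(x)+A_k\big[(1-\beta_k)\Psi_0(u)+\beta_k\Psi_1(u)-u^2\big],\qquad\mu_{k+1}=\mu_k+\varsigma h_k/2.$$
The correction is supported in $I_k$, so the earlier answers are unchanged. The interval $I_{k+1}$ corresponds to $u\in[\frac14,\frac34]$, and so it excludes $x_k$. Relation (4.2) holds at $k+1$ because $A_{k+1}=A_k\beta_k/16$.

The $r$th derivative of the correction is bounded by $C_rA_k4^{kr}$, with $C_r$ independent of $k$. These bounds are summable. Hence $f=\lim F_k$ is smooth, equals $x^2$ outside $I_0$, and makes the method generate the points $x_k$.

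Either $x_k\notin I_0$, in which case $|f'(x_k)|\ge2$, or $x_k\in I_i\setminus I_{i+1}$ for some $i\le k$. In the latter case $f=F_{i+1}$ near $x_k$. Since $\Psi_0'$ and $\Psi_1'$ never have opposite signs,
$$|f'(x_k)|\ge\gamma A_i\beta_i/h_i\ge\gamma\,16^{-(k+1)^2}.\qquad\square$$

## 5 Conclusions

We have shown that ACO may be equipped with an extrapolation process that doubles its number of evaluations per iteration and preserves its worst-case orders of complexity. On each objective satisfying AF.1 and AF.3, the resulting method needs only $O(\log\log(1/\epsilon))$ evaluations. Within this class, degeneracy therefore affects the constant but not the order of the asymptotic complexity.

The result has clear limits. The constant $\kappa$ may be very large, and the order $\omega$ may be close to one. A limit point is guaranteed to be second-order critical, but not to be a local minimizer. The clustered interpolation nodes demand high precision, and we make no claim about performance in floating-point arithmetic. It remains open whether $\omega$ can be made independent of $f$, and whether objectives involving exponentials can be treated without bounded level sets.
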